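# How Many Bits of Cooperation Does Reliability Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-user memoryless multiple access channel with finite alphabets, whose encoders are helped by a cooperation facilitator that knows both messages. Noorzad, Effros, and Langberg proved that the maximal- and average-error capacity regions coincide when both output links of the facilitator have positive rate. We study what happens when the number of bits does not grow with the blocklength. If the facilitator sends one of $K$ symbols to one encoder, and nothing to the other, then the maximal-error region comes within $O(1/K)$ of every point of the average-error region. The constant depends only on the input alphabet sizes. This order is optimal: on an explicit deterministic channel, every such code loses $\Omega(1/K)$ in sum-rate. If the two encoders receive $K_1$-ary and $K_2$-ary symbols, the loss on that channel is $\Omega((K_1K_2)^{-2})$. It follows that a sublinear number of cooperation bits makes the two regions equal for all such channels if and only if that number tends to infinity.

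## I. Introduction

A code for a multiple access channel (MAC) can be required to work for most message pairs or for all of them. Dueck [1] showed that the second requirement can shrink the capacity region. Noorzad, Effros, and Langberg [2] showed that a cooperation facilitator (CF) removes this loss. A CF is a node that learns about the messages and sends limited information to the encoders before transmission. The main theorem of [2] says that if the CF knows both messages and both of its output links have positive capacity, then the maximal- and average-error regions are equal. The proof spends about $\log_2 n$ extra bits on each link at blocklength $n$.

We ask how many bits are really needed. Throughout, the MAC has two users and finite alphabets, and the CF knows both messages.

Theorem 1 states that a single $K$-ary symbol, sent to a single encoder, reduces the loss to $O(1/K)$. This holds for every MAC and every point of its average-error region, with $K$ independent of $n$. Thus $\log_2(1/\delta)+O(1)$ bits suffice for a loss of at most $\delta$.

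Theorem 3 gives a MAC on which $\log_2(1/\delta)-O(1)$ bits are necessary when one link is used, even if only the sum-rate is of interest. When both links are used, at least $\frac12\log_2(1/\delta)-O(1)$ bits in total are necessary. The worst-case number of bits is therefore determined up to an additive constant for one link, and up to a factor of two for two links.

Theorem 8 draws the consequence for exact equality. The main theorem of [2] remains true if only one output link has positive capacity. It also remains true at zero rate, provided that the number of bits tends to infinity, however slowly. This last condition cannot be weakened.

Two earlier results on a constant number of bits are closest to ours. Both concern Dueck's contraction MAC. Langberg and Effros [3] let the CF send one bit to an encoder and $\log_2(1/\delta)+O(1)$ bits to the decoder. They come within $O(\delta)$ of one particular rate pair outside the maximal-error region. Noorzad, Langberg, and Effros [4, Theorem V.3] show that six bits to each encoder strictly increase the maximal-error sum-capacity of that channel. Neither result covers general channels or the whole region, and neither bounds from below the loss that remains.

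Under average error the picture is different. By [4], a sublinear number of bits cannot increase the sum-capacity, although it can improve second-order terms [5]. In a related model, Cai [6] shows that a private random key of negligible rate at one encoder makes the average-error region achievable under maximal error. A CF is at least as powerful as such a key, because it can select the best key value for each message pair. Our converse has to allow for that selection.

Section II gives the model, Section III states the results, and Section IV proves them.

## II. Model

A memoryless MAC is given by finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$ and a transition law $W(y|x_1,x_2)$. We also write $W$ for its $n$-fold product. Set
$$d=|\mathcal X_1||\mathcal X_2|.$$
Rates and entropies are in nats, and $[M]=\{1,\dots,M\}$.

An $(n,M_1,M_2,K_1,K_2)$-code consists of CF maps, encoders, and a decoder,
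$$\psi_i:[M_1]\times[M_2]\to[K_i],\qquad f_i:[M_i]\times[K_i]\to\mathcal X_i^n,\qquad g:\mathcal Y^n\to[M_1]\times[M_2].$$
For the message pair $(m_1,m_2)$, encoder $i$ transmits $f_i(m_i,\psi_i(m_1,m_2))$. The maximal and average errors are the maximum and the mean, over message pairs, of the probability of incorrect decoding. The value $K_i=1$ means that link $i$ is absent.

This is the model of [2] when both CF input capacities exceed $\max_{p(x_1,x_2)}I(X_1,X_2;Y)$. Several rounds of cooperation add nothing, because everything an encoder receives is a function of the message pair. For the same reason, our converse holds for any CF input capacities and any number of rounds.

Let $K_1,K_2$ be constants or functions of $n$. A pair $(R_1,R_2)\in\mathbb R^2_{\ge0}$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has $\frac1n\ln M_i\ge R_i-\epsilon$ for $i=1,2$ and error at most $\epsilon$. The two error criteria give closed regions
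$$\mathscr C_{\max}(K_1,K_2)\subseteq\mathscr C_{\mathrm{avg}}(K_1,K_2).$$

Let $\mathscr C_0=\mathscr C_{\mathrm{avg}}(1,1)$. By the theorem of Ahlswede [7] and Liao [8], $\mathscr C_0$ consists of the nonnegative pairs with
$$R_1\le I_1:=I(X_1;Y|U,X_2),\quad R_2\le I_2:=I(X_2;Y|U,X_1),\quad R_1+R_2\le I_3:=I(X_1,X_2;Y|U)$$
for some distribution $p(u)p(x_1|u)p(x_2|u)$ with $U$ finite.

For constant $K_1,K_2$, define the *loss*
$$\Delta(K_1,K_2)=\inf\Big\{\delta\ge0:\ \big((R_1-\delta)^+,(R_2-\delta)^+\big)\in\mathscr C_{\max}(K_1,K_2)\text{ for all }(R_1,R_2)\in\mathscr C_0\Big\}.$$
The region $\mathscr C_0$ is the right benchmark, since $\mathscr C_{\mathrm{avg}}(K_1,K_2)=\mathscr C_0$ whenever $\ln(K_1K_2)=o(n)$; see Subsection IV-G.

## III. Results

Subsections III-A and III-B bound the loss from above and below. Subsection III-C describes when the two capacity regions are equal.

### A. Reliability from a Constant Number of Bits

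**Theorem 1 (Achievability).** *For every MAC with finite alphabets and every integer $K\ge1$,*
$$\max\{\Delta(K,1),\Delta(1,K)\}\le\frac{3d\,(48+\ln d)}{K}.$$

The proof is in Subsection IV-A. Encoder 1 has about $K$ codewords for each message, and the CF selects one. Two features of the code are important.

First, the codewords of a message form *balanced* tuples: at each time, their letters have exactly the intended input distribution. They therefore cannot all be unfavorable for decoding the second message. This extends the device in [3] of pairing a codeword with its toggled version.

Second, the decoder gives extra prior weight to the rare message pairs that are hard to decode. The weight that a pair needs depends on its codewords, so using it directly would destroy the independence needed in a random coding argument. We therefore draw two independent families of codewords, and decode each with the weights computed from the other. For each message pair, the family that needs less weight then receives enough.

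The dependence inside a balanced tuple is controlled by the following tensorized form of an inequality of Carlen, Lieb, and Loss [9]. See Subsection IV-B.

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_N$ be independent uniform permutations of $[q]$, and let $V_l=(\varphi_1(l),\dots,\varphi_N(l))$. For nonnegative functions $F_1,\dots,F_q$ on $[q]^N$,*
$$\mathbb E\prod_{l=1}^qF_l(V_l)\le\prod_{l=1}^q\big(\mathbb E F_l(V_l)^2\big)^{1/2}.$$

### B. The Limits of a Constant Number of Bits

The *switch MAC* has $\mathcal X_1=\mathcal X_2=\{\pm1\}\times\{0,1\}$. On inputs $(a,b_1)$ and $(c,b_2)$, its output is
$$y=\begin{cases}(a,c,b_1)&\text{if }a=c,\\ (a,c,b_2)&\text{if }a\ne c.\end{cases}$$
Both signs get through, and they decide whose extra bit gets through. Uniform inputs show that $(\frac32\ln2,\frac32\ln2)\in\mathscr C_0$. There are eight output letters, so the average-error sum-capacity is $3\ln2$.

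**Theorem 3 (Converse).** *Let $K_1,K_2$ be positive integers and let $K=K_1K_2$. For the switch MAC, every $(R_1,R_2)\in\mathscr C_{\max}(K_1,K_2)$ satisfies*
$$R_1+R_2\le3\ln2-\frac1{60000K^2}.$$
*If $K_1=1$ or $K_2=1$, then*
$$R_1+R_2\le3\ln2-\frac1{2000K}.$$

The proof shows that a nearly optimal code must almost always transmit nearly orthogonal sign vectors, and that $K$ choices are too few to arrange this.

Call a random vector $A\in\{\pm1\}^n$ *$\eta$-flat* if $\Pr\{A=a\}\le e^{n\eta}2^{-n}$ for all $a$. An *$\eta$-flat system of size $K$* is a pair of families $(A_s)_{s\in[K]}$ and $(C_s)_{s\in[K]}$ of $\eta$-flat vectors, with the first family independent of the second. Dependence within a family is arbitrary. For such a system, let
$$Z_s=\langle A_s,C_s\rangle,\qquad \mathcal E=\Big\{\min_{s\in[K]}|Z_s|\ge5\eta n\Big\}.$$
In the next three lemmas, $n$ exceeds a threshold that depends only on $K$ and $\eta$.

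**Lemma 4.** *Let $\eta>0$ and $K=K_1K_2$. Suppose the switch MAC has an $(n,M_1,M_2,K_1,K_2)$-code with maximal error less than one and $M_1M_2\ge8^ne^{-n\eta/2}$. Then there is an $\eta$-flat system of size $K$ with*
$$\Pr(\mathcal E)\le8K^2e^{-n\eta/2}.$$
*If $K_2=1$, all the $C_s$ are equal. If $K_1=1$, all the $A_s$ are equal.*

**Lemma 5.** *Let $\eta=1/(1000K)$. Every $\eta$-flat system of size $K$ in which all the $C_s$ are equal has $\Pr(\mathcal E)\ge\frac12e^{-0.45n\eta}$.*

**Lemma 6.** *Let $\eta=1/(30000K^2)$. Every $\eta$-flat system of size $K$ has $\Pr(\mathcal E)\ge\frac12e^{-0.45n\eta}$.*

These lemmas and Theorem 3 are proved in Subsections IV-C to IV-F. Applying Theorem 3 to the point $(\frac32\ln2,\frac32\ln2)$, and Theorem 1 with $d=16$, gives the following.

**Corollary 7.** *For the switch MAC and all positive integers $K,K_1,K_2$,*
$$\frac1{4000K}\le\Delta(K,1)\le\frac{2500}K,\qquad \Delta(K_1,K_2)\ge\frac1{120000(K_1K_2)^2}.$$

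### C. Equality of the Maximal- and Average-Error Regions

**Theorem 8 (Equality of the regions).**

*(a) Let $K_i(n)=\lfloor e^{nC^i_{\mathrm{out}}}\rfloor$, where $C^1_{\mathrm{out}},C^2_{\mathrm{out}}\ge0$ are not both zero. Then $\mathscr C_{\max}(K_1,K_2)=\mathscr C_{\mathrm{avg}}(K_1,K_2)$ for every MAC with finite alphabets.*

*(b) Suppose $\ln(K_1(n)K_2(n))=o(n)$. Then $\mathscr C_{\max}(K_1,K_2)=\mathscr C_{\mathrm{avg}}(K_1,K_2)$ for every MAC with finite alphabets if and only if $K_1(n)K_2(n)\to\infty$. In that case both regions equal $\mathscr C_0$.*

Part (a) with both capacities positive is the finite-alphabet case of the main theorem of [2]. The extension to one link is a short variation on the arguments of [2] and [6]. Part (b) rests on Theorems 1 and 3. The proof is in Subsection IV-G.

## IV. Proofs

### A. Theorem 1 (Achievability)

By symmetry it suffices to bound $\Delta(K,1)$. All rates in $\mathscr C_0$ are at most $\ln d$, so we may assume $K\ge2$. Put
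$$q=\lfloor K/2\rfloor\ge K/3,\qquad\gamma=6d/q,$$
and fix $\delta>8\gamma+(d\ln d)/q=d(48+\ln d)/q$.

Subtract $\delta$ from both coordinates of a point of $\mathscr C_0$, and call the result $(R_1,R_2)$. We must achieve $(R_1^+,R_2^+)$ with $2q$ CF symbols. If one coordinate is nonpositive, that encoder sends a constant letter and the other uses a point-to-point code. So assume both are positive. Then $\delta<\ln d$, and hence $q>d$.

**Step 1: The input distribution.** Take a distribution that witnesses membership of the original point in $\mathscr C_0$. For each $u$, replace $p(x_1|u)$ by a distribution $p'(x_1|u)$ such that $qp'(x_1|u)$ is an integer at least $(q-d)p(x_1|u)$. This is possible because the ceilings of the latter numbers sum to at most $q$.

The new distribution is a mixture that gives weight $1-d/q$ to the old one. Each $I_j$ is concave in $p(x_1|u)$ and lies in $[0,\ln d]$, so it decreases by at most $(d\ln d)/q$. For the new distribution,
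$$R_1+8\gamma<I_1,\qquad R_2+8\gamma<I_2,\qquad R_1+R_2+8\gamma<I_3.\tag{1}$$
Fix sequences $u^n$ whose types converge to $p(u)$, and compute the $I_j$ using the type of $u^n$. Then (1) holds for large $n$.

Let $P_{it}$ be the law of input $i$ given $U=u_t$. Let $X\sim\prod_tP_{1t}$ and $Z\sim\prod_tP_{2t}$ be independent. In this subsection, $x$ and $z$ denote words in their supports. Define
$$Q_1(y|z)=\mathbb EW(y|X,z),\qquad Q_2(y|x)=\mathbb EW(y|x,Z),\qquad Q_3(y)=\mathbb EW(y|X,Z).$$
Let $D_j(x,z)$ be the relative entropy of $W(\cdot|x,z)$ with respect to $Q_j$. Then $\mathbb ED_j(X,Z)=nI_j$.

Each $D_j(x,z)$ is a sum of single-letter terms. The term at time $t$ lies in $[0,L_t]$, where $L_t=-\ln\big(P_{1t}(x_t)P_{2t}(z_t)\big)$ satisfies $\mathbb Ee^{L_t}\le d$. If $|\xi|\le L$ and $0\le\rho\le\frac12$, then
$$e^{\rho\xi}\le1+\rho\xi+\tfrac12\rho^2L^2e^{L/2}\le1+\rho\xi+2\rho^2e^L.$$
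Taking expectations and multiplying over $t$ gives
$$\mathbb E\exp\big(\rho\,[D_2(X,Z)-D_j(X,Z)-n(I_2-I_j)]\big)\le e^{2dn\rho^2},\qquad j\in\{1,3\}.\tag{2}$$

Let $T(x,z)$ be the set of outputs $y$ with $W(y|x,z)>0$ at which
$$Q_j\le e^{n\gamma-D_j(x,z)}\,W(y|x,z)\qquad\text{for }j=1,2,3.\tag{3}$$
Under $W(\cdot|x,z)$, the variable $\ln(W/Q_j)$ has mean $D_j(x,z)$ and is a sum of $n$ independent, uniformly bounded terms. By Chebyshev's inequality, the output lies outside $T(x,z)$ with probability $O(1/n)$, uniformly in $x$ and $z$.

**Step 2: Levels.** Let $M_i=\lfloor e^{nR_i}\rfloor$. Draw the codewords $z(m_2)$ of encoder 2 as independent copies of $Z$. Define
$$\alpha(x,m_2)=\sum_{y\in T(x,z(m_2))}\ \sum_{m_2'\ne m_2}W(y|x,z(m_2')),$$
$$\beta(x,m_2)=\sum_{y\in T(x,z(m_2))}\ \sum_{m_2'}Q_1(y|z(m_2')),$$
$$p_\sigma(x,m_2)=e^{n\gamma}\Big(\alpha(x,m_2)+e^{n(R_1+\gamma-\sigma)}\beta(x,m_2)\Big).$$
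In Step 4, $p_\sigma$ will bound the probability that the codeword $x$ fails when its message pair is given weight $e^{n\sigma}$.

A *balanced tuple* $(X^1,\dots,X^q)$ is generated as follows. Independently for each time $t$, the letters $(X^1_t,\dots,X^q_t)$ are a uniformly random ordering of a list that contains each letter $a$ exactly $qP_{1t}(a)$ times. Each $X^l$ then has the law of $X$.

Let $\sigma_*=\gamma\lceil R_1/\gamma\rceil$ and $\Sigma=\{0,\gamma,2\gamma,\dots,\sigma_*\}$. The *level* $\tau$ of a tuple with respect to $m_2$ is the least $\sigma\in\Sigma$ such that
$$\prod_{l=1}^qp_\sigma(X^l,m_2)\le e^{-2n(R_1+\gamma)}.\tag{4}$$
If there is no such $\sigma$, then $\tau=\infty$.

**Lemma 9.** *Fix $m_2$. With probability $1-o(1)$, the codebook of encoder 2 is such that the level of an independent balanced tuple satisfies*
$$\Pr\{\tau>\sigma\}\le e^{-n(\sigma+2\gamma)}\qquad\text{for all }\sigma\in\Sigma.$$

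*Proof.* The set $\Sigma$ does not depend on $n$, so we may fix $\sigma$. Put $\rho=(\sigma+2\gamma)/(2d)$. Since $\sigma+2\gamma<R_1+3\gamma<I_1\le d$, we have $0<\rho\le\frac12$. Write $z=z(m_2)$, and define
$$h(x)=e^{D_2(x,z)-nI_2+n\gamma},\qquad\Phi=\mathbb E_X\big[(p_\sigma(X,m_2)h(X))^\rho\big].$$
Thus $\Phi$ is a function of the codebook of encoder 2.

Fix $x$ and $z$, and average over the other codewords of encoder 2. By (3),
$$\mathbb E\alpha\le e^{nR_2+n\gamma-D_2},\qquad\mathbb E\beta\le e^{n\gamma-D_1}+e^{nR_2+n\gamma-D_3}.$$
Together with (1), this gives
$$\mathbb E[p_\sigma h\mid x,z]\le e^{-5n\gamma}+e^{-n(\sigma+4\gamma)}\sum_{j\in\{1,3\}}e^{D_2-D_j-n(I_2-I_j)}.$$
As in Gallager's bound [10], we use that $r\mapsto r^\rho$ is concave and subadditive. Averaging over $x$ and $z$ with (2) gives
$$\mathbb E\Phi\le e^{-5n\rho\gamma}+2e^{-n\rho(\sigma+4\gamma-2d\rho)}\le3e^{-2n\rho\gamma}.$$
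By Markov's inequality and the law of large numbers, with probability $1-o(1)$ we have both
$$\Phi\le e^{-n\rho\gamma}\qquad\text{and}\qquad\mathbb E_XD_2(X,z)\ge n(I_2-\gamma).$$
Fix a codebook with these two properties.

Since $D_2$ is a sum of single-letter terms, every balanced tuple satisfies $\sum_lD_2(X^l,z)=q\,\mathbb E_XD_2(X,z)$. Hence $\prod_lh(X^l)\ge1$. Markov's inequality and Lemma 2 now give
$$\Pr\{\tau>\sigma\}\le e^{n\rho(R_1+\gamma)}\,\mathbb E\prod_{l=1}^q\big(p_\sigma(X^l,m_2)h(X^l)\big)^{\rho/2}\le e^{n\rho(R_1+\gamma)}\,\Phi^{q/2}.$$
Since $R_1+\gamma\le d$ and $q\gamma/2=3d$, the right side is at most $e^{-2dn\rho}=e^{-n(\sigma+2\gamma)}$. ∎

**Step 3: The code.** For each $m_1$ and each $k\in\{1,2\}$, draw an independent balanced tuple $(X^{k,l}(m_1))_{l\in[q]}$. We refer to the tuples with a given $k$ as family $k$. Let $\tau_k(m_1,m_2)$ be the level of this tuple with respect to $m_2$. Define weights and priors by
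$$w_k(m_1,m_2)=e^{n\min\{\tau_k(m_1,m_2),\,\sigma_*\}},\qquad\pi_k(m_1|m_2)=\frac{w_k(m_1,m_2)}{\sum_{m_1'}w_k(m_1',m_2)}.$$

Fix $m_2$. Given a codebook as in Lemma 9, for large $n$,
$$\mathbb Ew_k\le1+\sum_{\sigma\in\Sigma}e^{n(\sigma+\gamma)}\Pr\{\tau_k>\sigma\}\le2,\qquad\Pr\{\tau_k=\infty\}\le e^{-n(R_1+2\gamma)}.$$
By Markov's inequality and a union bound, the following holds with probability $1-o(1)$:
$$\tau_k(m_1,m_2)<\infty\text{ for all }k,m_1,\qquad\sum_{m_1}w_k(m_1,m_2)\le e^{n(R_1+\gamma)}\text{ for }k=1,2.\tag{5}$$

The CF will send an index $(k,l)\in[2]\times[q]$, and encoder 1 will transmit $X^{k,l}(m_1)$. Suppose for now that the decoder also knows $(k,l)$. It decodes in two stages, breaking ties by a fixed rule.

1. For each $m_1'$, it selects the $m_2'$ that maximizes $W(y|X^{k,l}(m_1'),z(m_2'))$.
2. Among the resulting $M_1$ pairs, it outputs the one that maximizes
$$\pi_{3-k}(m_1'|m_2')\,W(y|X^{k,l}(m_1'),z(m_2')).$$

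Call $(k,l)$ *bad* for $(m_1,m_2)$ if the following event has probability greater than $e^{-n\gamma}$ when that index and pair are used: the output lies in $T(X^{k,l}(m_1),z(m_2))$ and is decoded incorrectly.

**Step 4: Every pair has a usable index.** Fix $m_1$, $m_2$, and $k$. Condition on the codebook of encoder 2, on all of family $3-k$, and on the tuple of $m_1$ in family $k$. This fixes the prior $\pi=\pi_{3-k}$. The tuples of the other messages in family $k$ remain independent balanced tuples.

Fix $l$, write $x=X^{k,l}(m_1)$ and $z=z(m_2)$, and consider outputs $y\in T(x,z)$. An error can arise in two ways.

In the first, some $m_2'\ne m_2$ has $W(y|x,z(m_2'))\ge W(y|x,z)$. These outputs have total probability at most $\alpha(x,m_2)$.

In the second, some pair $(m_1',m_2')$ with $m_1'\ne m_1$ scores at least as high as $(m_1,m_2)$ in the second stage. For a given $y$ and a given competing pair, Markov's inequality bounds the probability of this, over $X^{k,l}(m_1')$, by
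$$\frac{\pi(m_1'|m_2')\,Q_1(y|z(m_2'))}{\pi(m_1|m_2)\,W(y|x,z)}.$$
Multiply by $W(y|x,z)$ and sum over $y$, $m_1'$, and $m_2'$. The result is at most $\beta(x,m_2)/\pi(m_1|m_2)$. One more use of Markov's inequality gives
$$\Pr\{(k,l)\text{ is bad}\}\le e^{n\gamma}\Big(\alpha(x,m_2)+\frac{\beta(x,m_2)}{\pi(m_1|m_2)}\Big).\tag{6}$$

Now suppose that
$$\tau_k(m_1,m_2)\le\tau_{3-k}(m_1,m_2)<\infty,\qquad\sum_{m_1'}w_{3-k}(m_1',m_2)\le e^{n(R_1+\gamma)}.\tag{7}$$
This event is determined by the variables on which we conditioned. Write $\tau=\tau_k(m_1,m_2)$. By (7), $1/\pi(m_1|m_2)\le e^{n(R_1+\gamma-\tau)}$, so the right side of (6) is at most $p_\tau(x,m_2)$.

Whether $(k,l)$ is bad depends on the remaining randomness only through the words $X^{k,l}(m_1')$ with $m_1'\ne m_1$. We may therefore apply Lemma 2 to the indicators of these $q$ events, with one permutation for each pair $(m_1',t)$. By (4),
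$$\Pr\{(k,l)\text{ is bad for all }l\}\le\prod_{l=1}^qp_\tau(X^{k,l}(m_1),m_2)^{1/2}\le e^{-n(R_1+\gamma)}.$$

If (5) holds, then for every $m_1$, (7) holds for at least one $k$. Take a union bound over $m_1$ and $k$. For fixed $m_2$, the probability that some $m_1$ has all $2q$ indices bad is at most $o(1)+2e^{-n\gamma}$.

Hence, for large $n$, there is a realization in which at least half of the messages $m_2$ have no such $m_1$. Keep only those messages. For each remaining pair, the CF sends an index that is not bad. The maximal error is at most $e^{-n\gamma}+O(1/n)$.

It remains to tell the decoder the index. Since $I_1>0$, there is a letter of $\mathcal X_2$ for which the channel from $\mathcal X_1$ to $\mathcal Y$ has positive capacity. In $\lceil\sqrt n\rceil$ extra channel uses, encoder 2 sends that letter and encoder 1 sends $(k,l)$ with vanishing maximal error. This does not change the asymptotic rates. ∎

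### B. Lemma 2 (Products along random permutations)

The case $N=1$ is [9, Theorem 1.1], in the form (1.4) of that paper. For $N>1$, condition on $\varphi_1,\dots,\varphi_{N-1}$ and apply that case to $\varphi_N$. This replaces each $F_l$ by the function
$$v\mapsto\Big(\frac1q\sum_{j\in[q]}F_l(v,j)^2\Big)^{1/2}$$
on $[q]^{N-1}$, which has the same mean square as $F_l$. Induction completes the proof. ∎

### C. Theorem 3 (Converse)

Let $\eta=1/(30000K^2)$. For large $n$, the bounds of Lemmas 4 and 6 are incompatible. Hence there is $n_0(K)$ such that every code with $n\ge n_0(K)$ and maximal error less than one satisfies
$$\frac1n\ln(M_1M_2)<3\ln2-\frac\eta2.\tag{8}$$
If $K_2=1$, use Lemma 5 instead, to obtain (8) with $\eta=1/(1000K)$. If $K_1=1$, do the same with the two families exchanged. ∎

### D. Lemma 4 (Good codes give nearly orthogonal vectors)

We first record a consequence of hypercontractivity.

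**Lemma 10.** *If $A$ and $C$ are independent and $\eta$-flat, then for all real $\theta$,*
$$\ln\mathbb Ee^{\theta\langle A,C\rangle}\le n\big(\theta^2/2+2\eta|\theta|\big).$$
*Consequently, $\Pr\{|\langle A,C\rangle|\ge2\eta n+x\}\le2e^{-x^2/(2n)}$ for $x\ge0$.*

*Proof.* Replacing $C$ by $-C$ if necessary, assume $\theta\ge0$. Let $r=\tanh\theta$. Let $(U,V)$ be a pair of uniform sign vectors whose coordinate pairs are independent with $\mathbb EU_tV_t=r$. The two-function hypercontractive inequality [12, Section 10.1] states that
$$\mathbb Ef(U)g(V)\le\|f\|_{1+r}\|g\|_{1+r},$$
with norms taken under the uniform distribution.

Let $f$ and $g$ be the densities of $A$ and $C$ with respect to that distribution. They have mean one and are at most $e^{n\eta}$, so each norm is at most $e^{n\eta r}$. Since $e^{\theta ac}=(1+rac)\cosh\theta$ for signs $a$ and $c$,
$$\mathbb Ee^{\theta\langle A,C\rangle}=(\cosh\theta)^n\,\mathbb Ef(U)g(V)\le e^{n\theta^2/2+2n\eta\theta}.$$
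The tail estimate is Chernoff's bound with $\theta=\pm x/n$. ∎

We now prove Lemma 4. The channel is deterministic and the maximal error is less than one, so distinct message pairs give distinct outputs.

Let $m_1$ and $m_2$ be independent and uniform. Identify $[K_1]\times[K_2]$ with $[K]$, and let $S\in[K]$ be the CF output. Let $a_s$ and $c_s$ be the sign parts of the two codewords that would be sent if the CF output were $s$. Then $a_s$ is a function of $m_1$, and $c_s$ is a function of $m_2$. Put $Z=\langle a_S,c_S\rangle$.

**Flattening.** Call a value of $a_s$ *heavy* if its probability exceeds $e^{n\eta}2^{-n-1}$. There are at most $2^{n+1}e^{-n\eta}$ heavy values, and each is the first component of at most $4^n$ outputs. Therefore
$$\Pr\{S=s,\ a_s\text{ is heavy}\}\le\frac{2^{n+1}e^{-n\eta}\,4^n}{M_1M_2}\le2e^{-n\eta/2}.$$
The same holds for $c_s$.

Let $U$ and $V$ be uniform sign vectors, independent of each other and of the messages. Set $A_s=U$ if $a_s$ is heavy, and $A_s=a_s$ otherwise. Define $C_s$ from $c_s$ and $V$ in the same way. When $e^{n\eta}\ge2$, this is an $\eta$-flat system. It has the stated property when $K_1=1$ or $K_2=1$. Moreover,
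$$\Pr\{Z\ne Z_S\}\le4Ke^{-n\eta/2}.\tag{9}$$

**Counting.** Fixing $m_2$ and $S$ fixes the codeword of encoder 2. The output is then determined by the $n$ signs of encoder 1 and by its bits in the $(n+Z)/2$ positions where the signs agree. So at most $2^{(3n+z)/2}$ of these outputs have $Z\le z$. Similarly, encoder 2 gets $(n-Z)/2$ bits through. Thus, for every real $z$,
$$\Pr\{Z\le z\}\le\frac{K2^{(3n+z)/2}}{M_1},\qquad\Pr\{Z\ge-z\}\le\frac{K2^{(3n+z)/2}}{M_2}.\tag{10}$$

Let $z_0=2\eta n+n^{2/3}$. Lemma 10, a union bound over $s$, and (9) give $\Pr\{|Z|\le z_0\}\ge\frac12$ for large $n$. By (10), both $M_1$ and $M_2$ are at most $2K2^{(3n+z_0)/2}$. The assumed bound on their product then gives
$$M_i\ge\frac{2^{(3n-z_0)/2}e^{-n\eta/2}}{2K},\qquad i=1,2.$$
Now use (10) with $z=-5\eta n$. Since $\frac32\ln2>1$, for large $n$,
$$\Pr\{|Z|\ge5\eta n\}\le4K^2\,2^{-(5\eta n-z_0)/2}e^{n\eta/2}\le4K^2e^{-n\eta/2}.$$
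On $\mathcal E$, either $|Z|\ge5\eta n$ or $Z\ne Z_S$. Adding (9) finishes the proof. ∎

### E. Lemma 5 (One link)

We need a short vector that correlates with each of $K$ given sign vectors. The proof of the next lemma uses the trace identity for projections that is familiar from leverage scores.

**Lemma 11.** *For any $a_1,\dots,a_K\in\{\pm1\}^n$ there is $v\in\mathbb R^n$ with*
$$\|v\|_\infty\le K,\qquad\|v\|_2^2\le Kn/2,\qquad|\langle v,a_s\rangle|\ge n/2\quad\text{for all }s.$$

*Proof.* For $t\in[n]$, let $\xi(t)=(a_{st})_{s\in[K]}\in\{\pm1\}^K$. Draw $t_1,\dots,t_{2K}$ independently and uniformly from $[n]$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{2K}$ onto the kernel of the matrix with columns $\xi(t_1),\dots,\xi(t_{2K})$.

Since $\operatorname{tr}\Pi\ge K$, symmetry gives $\mathbb E\Pi_{11}\ge\frac12$. Fix a value of $t_1$ with $p:=\mathbb E[\Pi_{11}\mid t_1]\ge\frac12$, and set
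$$v_t=-(2K-1)\,\mathbb E[\Pi_{21}\mid t_1,\ t_2=t].$$
The first column of $\Pi$ lies in the kernel, so $\sum_j\Pi_{j1}\xi(t_j)=0$. Taking conditional expectations and using the symmetry among $t_2,\dots,t_{2K}$ gives
$$p\,\xi(t_1)=\frac1n\sum_tv_t\,\xi(t).$$
Hence $|\langle v,a_s\rangle|=pn$ for every $s$.

Finally, $\sum_{j\ge2}\Pi_{j1}^2=\Pi_{11}-\Pi_{11}^2\le\frac14$. This gives $|v_t|\le(2K-1)/2$. By Jensen's inequality and symmetry, it also gives
$$\frac1n\|v\|_2^2\le(2K-1)^2\,\mathbb E[\Pi_{21}^2\mid t_1]\le\frac{2K-1}4.\qquad∎$$

We now prove Lemma 5. Write $C$ for the common value of the $C_s$, and $c_1,\dots,c_n$ for its coordinates. Under the original law, let
$$\bar c_t=\mathbb E[c_t\mid c_1,\dots,c_{t-1}],\qquad\bar c=(\bar c_1,\dots,\bar c_n).$$
We regard $\bar c$ as a fixed function of $C$. Let $v$ be given by Lemma 11 as a function of $(A_1,\dots,A_K)$, and put $\lambda=30\eta$. Then
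$$\lambda\|v\|_\infty\le1,\qquad\lambda^2\|v\|_2^2\le450K\eta^2n=0.45\eta n.$$

**A tilted law.** We change the law one coordinate at a time, in the spirit of Marton's coupling [14]. Under the new law $\mu$, the family $(A_s)$ keeps its distribution. Given that family and $c_1,\dots,c_{t-1}$, the sign $c_t$ has mean
$$e_t=\bar c_t+\lambda v_t(1-|\bar c_t|)\in[-1,1].$$
If $|\bar c_t|=1$, this step is unchanged. Otherwise, its likelihood ratio has conditional second moment
$$1+\frac{(e_t-\bar c_t)^2}{1-\bar c_t^2}\le1+\lambda^2v_t^2$$
under the original law. The density of $\mu$ therefore has second moment at most $e^{0.45\eta n}$. By the Cauchy–Schwarz inequality, every event $\mathcal F$ satisfies
$$\mu(\mathcal F)^2\le e^{0.45\eta n}\Pr(\mathcal F).\tag{11}$$

**The vector $\bar c$ is small.** Under the original law,
$$\mathbb E\big[(1+\bar c_tc_t)^{-1/2}\mid c_1,\dots,c_{t-1}\big]=\tfrac12\big(\sqrt{1+\bar c_t}+\sqrt{1-\bar c_t}\big)\le e^{-\bar c_t^2/8}.$$
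Hence $e^{\|\bar c\|_2^2/8}\prod_t(1+\bar c_tc_t)^{-1/2}$ has mean at most one. The product $\prod_t(1+\bar c_tc_t)$ is $2^n$ times the probability of the observed value of $C$, so it is at most $e^{n\eta}$. It follows that $\mathbb Ee^{\|\bar c\|_2^2/8}\le e^{n\eta/2}$, and so
$$\Pr\{\|\bar c\|_2^2>12\eta n\}\le e^{-n\eta}.$$

Condition on a value of $C$ with $\|\bar c\|_2^2\le12\eta n$. The vector $A_s$ is $\eta$-flat and independent of $C$, so Hoeffding's inequality gives
$$\Pr\{|\langle A_s,\bar c\rangle|>7\eta n\mid C\}\le2e^{n\eta-49n\eta/24}\le2e^{-n\eta}.$$
By (11), with $\mu$-probability $1-o(1)$ we have
$$\|\bar c\|_2^2\le12\eta n\qquad\text{and}\qquad\max_s|\langle A_s,\bar c\rangle|\le7\eta n.\tag{12}$$

**All inner products are large.** Write
$$Z_s=\lambda\langle v,A_s\rangle+\langle A_s,\bar c\rangle-\lambda\sum_tA_{st}v_t|\bar c_t|+\sum_tA_{st}(c_t-e_t).$$
We bound the four terms in absolute value. The first is at least $15\eta n$. On (12), the second is at most $7\eta n$, and the third is at most $\lambda\|v\|_2\|\bar c\|_2\le\sqrt{5.4}\,\eta n<2.5\eta n$.

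Under $\mu$, the fourth term is a sum of martingale differences, and its second moment is at most $n$. So it is at most $0.5\eta n$ for all $s$, with $\mu$-probability $1-o(1)$.

Thus $\mu(\mathcal E)=1-o(1)$, and (11) gives the lemma. ∎

### F. Lemma 6 (Two links)

We apply the sign-maximization argument from Bang's solution of the plank problem [11] to a log-partition function. The required strong convexity comes from the following variance bound.

**Lemma 12.** *If $A,C\in\{\pm1\}^n$ are independent, then*
$$\sqrt{n\operatorname{Var}\langle A,C\rangle}\ge n-3\big(2n\ln2-H(A)-H(C)\big).$$

*Proof.* Write $A=(a_t)$ and $C=(c_t)$. Let $\tilde a_t=a_t-\mathbb E[a_t\mid a_1,\dots,a_{t-1}]$ and $x_t=1-\mathbb E\tilde a_t^2$. Then $x_t$ is the mean square of that conditional expectation. Pinsker's inequality and the chain rule give
$$\sum_tx_t\le2\big(n\ln2-H(A)\big).$$
The $\tilde a_i$ are orthogonal, have norm at most one, and satisfy $\mathbb Ea_t\tilde a_t=1-x_t$. Bessel's inequality therefore gives
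$$\sum_{i\ne t}(\mathbb Ea_t\tilde a_i)^2\le x_t.$$
Define $\tilde c_t$ and $y_t$ from $C$ in the same way.

The variable $F=\sum_i\tilde a_i\tilde c_i$ has mean zero and second moment at most $n$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E[\langle A,C\rangle F]=\sum_{t,i}\mathbb E[a_t\tilde a_i]\,\mathbb E[c_t\tilde c_i]\ge\sum_t\big((1-x_t)(1-y_t)-\sqrt{x_ty_t}\big)\ge n-\frac32\sum_t(x_t+y_t).$$
The left side is at most $\sqrt{n\operatorname{Var}\langle A,C\rangle}$. ∎

We now prove Lemma 6. Put $\lambda=80\eta$, so that $\eta+4K\lambda\le\frac1{12}$. For $\theta\in\mathbb R^K$, let
$$\Lambda(\theta)=\ln\mathbb E\exp\Big(\sum_s\theta_sZ_s\Big).$$
Let $\mu_\theta$ have density $\exp(\sum_s\theta_sZ_s-\Lambda(\theta))$ with respect to the original law.

**Strong convexity.** We claim that for all $\theta\in[-\lambda,\lambda]^K$ and $r\in[K]$,
$$\frac{\partial^2\Lambda}{\partial\theta_r^2}(\theta)=\operatorname{Var}_{\mu_\theta}(Z_r)\ge\frac n4.\tag{13}$$
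Work under $\mu_\theta$. Its density is at most $e^{2K\lambda n}$, so $H(A_r)$ and $H(C_r)$ are at least $n(\ln2-\eta-2K\lambda)$.

To restore independence, we use the Hubbard–Stratonovich transformation [13]. Let $N_1,\dots,N_K$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of the system. Define $G=(G_s)_{s\in[K]}$ by
$$G_s=\sqrt{|\theta_s|}\,\big(A_s+\operatorname{sgn}(\theta_s)C_s\big)+N_s.$$
In the conditional density of $G_s$, the only factor that involves both $A_s$ and $C_s$ is $e^{-\theta_sZ_s}$. These factors cancel the tilt. Hence the two families are conditionally independent given $G$.

The mutual information between the system and $G$ is at most half the total signal energy, and so at most $2K\lambda n$. Therefore $H(A_r|G)$ and $H(C_r|G)$ are at least $n(\ln2-\frac1{12})$. Apply Lemma 12 conditionally on $G$. The law of total variance and Jensen's inequality give
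$$\sqrt{n\operatorname{Var}(Z_r)}\ge\mathbb E\sqrt{n\operatorname{Var}(Z_r\mid G)}\ge n-3\cdot\frac n6=\frac n2.$$
This proves (13).

**Choice of signs.** Let $\theta^*$ maximize $\Lambda$ over $\{-\lambda,\lambda\}^K$. Fix $r$. Let $\theta'$ and $\theta''$ be obtained from $\theta^*$ by setting coordinate $r$ to zero and by negating it, respectively. By (13),
$$\Lambda(\theta^*)+\Lambda(\theta'')-2\Lambda(\theta')\ge\lambda^2n/4.$$
Since $\Lambda(\theta'')\le\Lambda(\theta^*)$, we get $\Lambda(\theta^*)-\Lambda(\theta')\ge\lambda^2n/8$. Markov's inequality applied to $e^{-\theta^*_rZ_r}$ gives
$$\mu_{\theta^*}\{\theta_r^*Z_r\le\lambda^2n/16\}\le e^{\lambda^2n/16+\Lambda(\theta')-\Lambda(\theta^*)}\le e^{-\lambda^2n/16}.$$
As $\lambda/16=5\eta$, a union bound over $r$ shows that $\mu_{\theta^*}(\mathcal E)=1-o(1)$.

**Change of measure.** Convexity gives $\Lambda(\theta^*)\ge\Lambda(0)=0$. By Hölder's inequality and Lemma 10,
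$$\Lambda(2\theta^*)\le\frac1K\sum_s\ln\mathbb Ee^{2K\theta^*_sZ_s}\le n(2K^2\lambda^2+4K\lambda\eta)\le13120K^2\eta^2n\le0.45\eta n.$$
Finally, the Cauchy–Schwarz inequality gives
$$\mu_{\theta^*}(\mathcal E)^2\le\Pr(\mathcal E)\,e^{\Lambda(2\theta^*)-2\Lambda(\theta^*)}\le\Pr(\mathcal E)\,e^{0.45\eta n}.\qquad∎$$

### G. Theorem 8 (Equality of the regions)

**Part (a).** Assume $C^1_{\mathrm{out}}>0$. Fix $(R_1,R_2)\in\mathscr C_{\mathrm{avg}}(K_1,K_2)$, $\theta\in(0,1)$, and a small $\epsilon>0$. Take a code of length $\lfloor\theta n\rfloor$ with rates at least $R_i-\epsilon$ and average error at most $\epsilon$. Pad it to length $n$.

If $R_1=0$, keep only the best $m_1$ and the better half of the messages $m_2$ for it. The maximal error is at most $2\epsilon$.

Suppose $R_1>0$. Keep the messages $m_2$ whose error, averaged over $m_1$, is at most $2\epsilon$. At least half are kept. For each of them, at least half of the messages $m_1$ have error at most $4\epsilon$; call these *suitable*.

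Let $k=\lceil\log_2(M_1M_2)\rceil+1$, which is $O(n)$ by Fano's inequality. Choose $\lfloor M_1/k\rfloor$ disjoint $k$-subsets of $[M_1]$ uniformly at random. A given subset has no suitable element for a given $m_2$ with probability at most $2^{-k}$. So, for some choice, every subset has a suitable element for every kept $m_2$.

Use these subsets as the new messages of encoder 1. The CF tells encoder 1 which element to send, and also produces the original CF outputs for the resulting pair. The decoder reports the subset that contains its estimate of $m_1$. Link 1 needs at most $ke^{\theta nC^1_{\mathrm{out}}}\le K_1(n)$ symbols for large $n$, and the maximal error is at most $4\epsilon$.

In both cases $(\theta R_1,\theta R_2)\in\mathscr C_{\max}(K_1,K_2)$. Now let $\theta\to1$.

**Part (b).** We first check that $\mathscr C_{\mathrm{avg}}(K_1,K_2)=\mathscr C_0$. This is the argument that [4] gives for the sum-rate, applied to all three constraints.

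It uses Dueck's wringing lemma [15], as stated in [4, Lemma VI.5]. If $I(X_1^n;X_2^n|S)\le n\epsilon^2$, then there is $T\subseteq[n]$ with $|T|\le n\epsilon$ such that $U=(S,X_1^T,X_2^T)$ satisfies
$$I(X_{1t};X_{2t}|U)\le\epsilon\qquad\text{for all }t\notin T.$$
For $t\in T$, this mutual information is zero.

Take codes that achieve $(R_1,R_2)$ under average error, with uniform messages, and let $S$ be the CF output. Then
$$I(X_1^n;X_2^n|S)\le I(m_1;m_2|S)\le H(S)=o(n),$$
so the lemma applies for any fixed $\epsilon>0$ and large $n$. The variable $U$ is a function of the messages, and $H(U)\le n\epsilon\ln d+o(n)$. Fano's inequality and memorylessness give
$$nR_1\le H(m_1|m_2,U)+H(U)+o(n)\le\sum_tI(X_{1t};Y_t|U,X_{2t})+n\epsilon\ln d+o(n).$$
The corresponding bounds hold for $R_2$ and for $R_1+R_2$.

Replace each conditional law of $(X_{1t},X_{2t})$ given $U$ by the product of its marginals. By Pinsker's inequality and the uniform continuity of mutual information, the three normalized bounds change by an amount that tends to zero with $\epsilon$, uniformly in $n$. The pair $(U,t)$, with $t$ uniform, serves as the time-sharing variable. Letting $n\to\infty$ and then $\epsilon\to0$ gives $(R_1,R_2)\in\mathscr C_0$.

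Now suppose $K_1(n)K_2(n)\to\infty$, and fix $K$. For every large $n$, at least one link has $K$ or more symbols, so we can use the code of Theorem 1 for that link. Letting $K\to\infty$ and using closedness gives $\mathscr C_0\subseteq\mathscr C_{\max}(K_1,K_2)$.

If $K_1(n)K_2(n)$ does not tend to infinity, then some pair of values occurs for infinitely many $n$. Applying (8) at those blocklengths shows that, for the switch MAC, the point $(\frac32\ln2,\frac32\ln2)\in\mathscr C_0$ is not in $\mathscr C_{\max}(K_1,K_2)$. ∎

## V. Conclusion

For a two-user MAC with finite alphabets and a CF that knows both messages, one $K$-ary symbol sent to one encoder reduces the cost of the maximal-error criterion to $O(1/K)$ over the whole capacity region. The switch MAC shows that this order cannot be improved, and that no fixed number of bits removes the cost on every channel. Any number of bits that tends to infinity achieves the whole region $\mathscr C_0$.

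The exact order with two links remains open. For the switch MAC, our bounds place $\Delta(K_1,K_2)$ between constant multiples of $(K_1K_2)^{-2}$ and $1/\max\{K_1,K_2\}$.
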